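\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\vspan}{span}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Cancellation Proof of the Projection Formula\\ for the Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On an overparametrised model, the natural gradient method computes its update
direction with a generalised inverse $G^+$ of the Gram matrix $G$. Van Oostrum,
M\"uller and Ay showed that this direction pushes forward to the orthogonal
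projection of the Riemannian gradient onto the span of the coordinate vectors.
In this paper we give a simpler proof of their theorem, valid for every
generalised inverse and at every point of the model. We write $G$ as a
surjection followed by an injection and cancel these two maps from the equation
$GG^+G=G$. The equation that remains is the theorem. Reversing the cancellation
shows that generalised inverses are the only matrices for which the theorem
holds.
\end{abstract}

\section{Introduction}

The \emph{natural gradient method} of Amari \cite{amari1998} adapts gradient
descent to the geometry of a model by preconditioning with the inverse of a Gram
matrix. When the model has redundant parameters this matrix is singular, and one
of its many generalised inverses has to be chosen. Van Oostrum, M\"uller and Ay
\cite[Theorem~1]{oma} proved that the choice cannot be seen on the model: the
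resulting direction is always the projection of the Riemannian gradient onto the
directions that the parameters can reach. They deduced from this that the
direction is invariant under reparametrisation. The formula has since been used
in reinforcement learning \cite{mm2022} and extended to Hilbert manifolds
\cite[Appendix~A]{mz2023}.

The underlying linear algebra is older. In least squares theory it is the
statement that $X(X^TX)^+X^T$ is the orthogonal projection onto the column space
of $X$, see \cite{rao1962,raomitra} and \cite[Appendix~B]{christensen}. The
usual proofs pass through the normal equations, or through the auxiliary
identity $X(X^TX)^+X^TX=X$. The proof in \cite{oma} tests the candidate vector
against an arbitrary element of the span by an index computation. The later
accounts in \cite[Section~3.1]{mz2024} and, for the Moore--Penrose inverse,
\cite[Section~3.4]{nouy2026} rely on the update direction being a solution of
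the normal equations.

In this paper we obtain the formula directly from the definition of a
generalised inverse. The ingredients are known. Writing a Gram matrix as the
product of an analysis map and a synthesis map is standard in frame theory
\cite[Section~7]{casazza}. Cancelling the factors of a rank factorisation is a
classical device in the theory of generalised inverses \cite{big,raomitra}.
Replacing the gradient by its projection is a step in \cite[Lemma~3]{mz2023}.
Our contribution is only the observation that, when the Gram matrix is factored
through the span instead of the ambient tangent space, the cancellation is the
whole proof. We have not seen the theorem proved in this way, although we cannot
exclude that so short an argument appears somewhere in the literature on linear
models.

\section{The natural gradient as a projection}\label{sec:main}

We work in the setting of \cite{oma}. It consists of a Riemannian manifold
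$(\cZ,g)$, a smooth objective $\cL\colon\cZ\to\bR$, and a smooth map
$\phi\colon\Xi\to\cZ$ on an open set $\Xi\subset\bR^d$, whose image $\cM$ is the
model. Nothing is assumed about the rank of $\phi$. Fix $\xi\in\Xi$, put
$p=\phi(\xi)$, and identify $T_\xi\Xi$ with $\bR^d$, with standard basis
$e_1,\dots,e_d$. The coordinate vectors, their Gram matrix and the vector of
coordinate derivatives are
\begin{equation}
  \partial_i\coloneqq d\phi_\xi e_i,\qquad
  G_{ij}\coloneqq g_p(\partial_i,\partial_j),\qquad
  (\nabla_\xi\cL)_i\coloneqq d\cL_p(\partial_i).
\end{equation}
We write $W\coloneqq\vspan\{\partial_i\}_i\subset T_p\cZ$, and $\Pi_\xi$ for the
orthogonal projection onto $W$. The Riemannian gradient $\grad^\cZ_p\cL$ is the
vector with $g_p(u,\grad^\cZ_p\cL)=d\cL_p(u)$ for all $u\in T_p\cZ$.

\begin{definition}[Natural gradient]\label{def:nat}
Suppose that $p$ is \emph{non-singular}, meaning that near $p$ the set $\cM$ is
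an embedded submanifold of $\cZ$. The \emph{natural gradient} is then the vector
$\grad^\cM_p\cL\in T_p\cM$ with $g_p(u,\grad^\cM_p\cL)=d\cL_p(u)$ for all
$u\in T_p\cM$.
\end{definition}

\begin{definition}[Natural parameter gradient]
Let $G^+$ be any \emph{generalised inverse} of $G$, that is, any $d\times d$
matrix with $GG^+G=G$. The corresponding \emph{natural parameter gradient} is
$\widetilde\nabla_\xi\cL\coloneqq G^+\nabla_\xi\cL$.
\end{definition}

The main theorem of \cite{oma} relates these vectors.

\begin{theorem}[van Oostrum, M\"uller and Ay]\label{thm:main}
For every $\xi\in\Xi$ and every generalised inverse $G^+$,
\begin{equation}\label{eq:proj}
  d\phi_\xi\widetilde\nabla_\xi\cL=\Pi_\xi\big(\grad^\cZ_p\cL\big).
\end{equation}
If moreover $p$ is non-singular and $W=T_p\cM$, then
\begin{equation}\label{eq:nat}
  d\phi_\xi\widetilde\nabla_\xi\cL=\grad^\cM_p\cL.
\end{equation}
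\end{theorem}

\noindent In \eqref{eq:proj} the point $p$ may be singular, and $G^+$ need not
be symmetric. The proof, pictured in Figure~\ref{fig:cancel}, uses nothing
beyond the definitions above.

\begin{proof}
We have $G=KJ$ for the linear maps
\[
  J\colon\bR^d\to W,\quad Jx=d\phi_\xi x,
  \qquad\quad
  K\colon W\to\bR^d,\quad (Kw)_i=g_p(\partial_i,w).
\]
The map $J$ is surjective by the definition of $W$. The map $K$ is injective,
since a vector of $W$ that is orthogonal to every $\partial_i$ is orthogonal to
itself. The equation $GG^+G=G$ reads $K(JG^+K)J=KJ$. Cancelling $K$ on the left
and $J$ on the right leaves
\begin{equation}\label{eq:key}
  JG^+K=\id_W.
\end{equation}
The vector $w=\Pi_\xi(\grad^\cZ_p\cL)$ satisfies $Kw=\nabla_\xi\cL$, because
projecting onto $W$ does not change inner products with the $\partial_i$.
Evaluated at this $w$, Equation~\eqref{eq:key} is \eqref{eq:proj}. If
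$W=T_p\cM$, then $w=\grad^\cM_p\cL$ satisfies $Kw=\nabla_\xi\cL$ by
Definition~\ref{def:nat}, and evaluating there gives \eqref{eq:nat}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[auto]
  \node (a) at (0,0)  {$\bR^d$};
  \node (b) at (2,0)  {$W$};
  \node (c) at (4,0)  {$\bR^d$};
  \node (d) at (6,0)  {$\bR^d$};
  \node (e) at (8,0)  {$W$};
  \node (f) at (10,0) {$\bR^d$};
  \draw[->] (a) to node {$J$}   (b);
  \draw[->] (b) to node {$K$}   (c);
  \draw[->] (c) to node {$G^+$} (d);
  \draw[->] (d) to node {$J$}   (e);
  \draw[->] (e) to node {$K$}   (f);
  \draw[->] (b) to[bend right=25] node[swap] {$\id_W$} (e);
\end{tikzpicture}
\caption{The straight path is $GG^+G$ and the path along the arc is $G$. The
first arrow is surjective and the last is injective, so the two paths already
agree from $W$ to $W$.}
\label{fig:cancel}
\end{figure}

\begin{remark}[Comparison with earlier proofs]
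The shortest complete earlier argument that we know establishes three
intermediate statements about the normal equations $Gx=\nabla_\xi\cL$:
\begin{enumerate}
  \item[(i)] they are solvable, which is shown by comparing ranks or by choosing
  coefficients for the projected gradient;
  \item[(ii)] a generalised inverse returns a solution of every solvable system;
  \item[(iii)] every solution pushes forward to the projected gradient, which is
  shown by checking that the residual is orthogonal to $W$.
\end{enumerate}
The computation in \cite[Lemma~1]{oma} combines the same three steps, with (i)
entering as the identity $\omega(e_i)=G_{ij}v^j$ in the notation of that paper.
Above, the three are replaced by the single statement \eqref{eq:key}. No linear
system is solved, no coefficients are chosen and no residual is computed. Both
routes rest on the surjectivity of $J$ and the injectivity of $K$, and the
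earlier one is already short. The saving is that these two properties are now
applied once, to the defining equation of $G^+$, by a rule that holds for
arbitrary maps between sets.
\end{remark}

\begin{remark}[No ingredient can be dropped]\label{rem:reverse}
Equation~\eqref{eq:key} was derived from three facts: $J$ is surjective, $K$ is
injective, and $GG^+G=G$. It also implies all three. Indeed, if $JHK=\id_W$ for
a matrix $H$, then $J$ has a right inverse, $K$ has a left inverse, and
$GHG=K(JHK)J=KJ=G$.
\end{remark}

\section{Invariance properties on the model}

The natural parameter gradient depends on a parametrisation and on a generalised
inverse. In this section we record what Theorem~\ref{thm:main} and its proof say
about each of these choices.

\subsection{Change of parametrisation}

For completeness we include the invariance theorem \cite[Theorem~2]{oma}. The
deduction is the one given there.

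\begin{theorem}[van Oostrum, M\"uller and Ay]
Let $f\colon\Theta\to\Xi$ be a diffeomorphism between open subsets of $\bR^d$,
let $\psi=\phi\circ f$, and let $f(\theta)=\xi$. Form
$\widetilde\nabla_\theta\cL$ from $\psi$ and $\widetilde\nabla_\xi\cL$ from
$\phi$, each with any generalised inverse of the respective Gram matrix. Then
\begin{equation}
  d\psi_\theta\widetilde\nabla_\theta\cL=d\phi_\xi\widetilde\nabla_\xi\cL.
\end{equation}
\end{theorem}

\begin{proof}
The map $df_\theta$ is onto, so $d\psi_\theta=d\phi_\xi\circ df_\theta$ has image
$W$. By \eqref{eq:proj}, both sides equal the projection of $\grad^\cZ_p\cL$ onto
$W$.
\end{proof}

\subsection{Change of generalised inverse}

Because the cancellation can be reversed, Theorem~\ref{thm:main} has a converse.

\begin{proposition}\label{prop:converse}
A $d\times d$ matrix $H$ satisfies
$d\phi_\xi H\nabla_\xi\cL=\Pi_\xi(\grad^\cZ_p\cL)$ for all smooth
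$\cL\colon\cZ\to\bR$ if and only if $GHG=G$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, let $w\in W$. Multiplying a
suitable linear function in a chart by a cut-off function equal to $1$ near $p$,
we obtain a smooth $\cL$ with $d\cL_p=g_p(\cdot,w)$. Then $\grad^\cZ_p\cL=w$ and
$\nabla_\xi\cL=Kw$, so the assumption gives $JHKw=w$. Hence $JHK=\id_W$, and
$GHG=G$ by Remark~\ref{rem:reverse}.
\end{proof}

\noindent Appendix~\ref{app:example} illustrates this for a model with two
parameters.

\section{Conclusion}

We have shown that the projection formula of \cite{oma} is the equation $GG^+G=G$
with a surjection cancelled on one side and an injection on the other. The
argument treats singular and non-singular points alike and covers every
generalised inverse. Read backwards, it shows that no other matrix can take the
place of $G^+$ for all objectives.

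\begin{thebibliography}{99}

\bibitem{amari1998}
S.~Amari. Natural gradient works efficiently in learning.
\emph{Neural Computation} 10 (1998), 251--276.

\bibitem{big}
A.~Ben-Israel and T.~N.~E. Greville.
\emph{Generalized Inverses: Theory and Applications}. 2nd ed., Springer, 2003.

\bibitem{casazza}
P.~G. Casazza and R.~G. Lynch. A brief introduction to Hilbert space frame theory
and its applications. arXiv:1509.07347, 2015.

\bibitem{christensen}
R.~Christensen. \emph{Plane Answers to Complex Questions: The Theory of Linear
Models}. 4th ed., Springer, 2011.

\bibitem{mm2022}
J.~M\"uller and G.~Mont\'ufar. Geometry and convergence of natural policy
gradient methods. arXiv:2211.02105, 2022.

\bibitem{mz2023}
J.~M\"uller and M.~Zeinhofer. Achieving high accuracy with PINNs via energy
natural gradient descent. \emph{ICML} 2023. arXiv:2302.13163.

\bibitem{mz2024}
J.~M\"uller and M.~Zeinhofer. Position: Optimization in SciML should employ the
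function space geometry. \emph{ICML} 2024. arXiv:2402.07318.

\bibitem{nouy2026}
A.~Nouy and A.~Somacal. Natural gradient descent with momentum.
arXiv:2604.15554, 2026.

\bibitem{oma}
J.~van Oostrum, J.~M\"uller and N.~Ay. Invariance properties of the natural
gradient in overparametrised systems. arXiv:2206.15273, 2022.

\bibitem{rao1962}
C.~R. Rao. A note on a generalized inverse of a matrix with applications to
problems in mathematical statistics. \emph{Journal of the Royal Statistical
Society, Series B} 24 (1962), 152--158.

\bibitem{raomitra}
C.~R. Rao and S.~K. Mitra. \emph{Generalized Inverse of Matrices and its
Applications}. Wiley, 1971.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Example calculation for all generalised inverses}\label{app:example}

We take the example of \cite[Appendix~A.3]{oma}, where $\cZ$ is the Euclidean
plane, $\phi(\xi_1,\xi_2)=(\xi_1+\xi_2,0)$, $\cL(x,y)=x^2$ and $\xi=(2,1)$. Here
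$W$ is the $x$-axis. Identifying it with $\bR$ gives
\[
  J=\begin{bmatrix}1&1\end{bmatrix},\qquad
  K=\begin{bmatrix}1\\1\end{bmatrix},\qquad
  G=KJ=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
  \nabla_\xi\cL=\begin{bmatrix}6\\6\end{bmatrix}.
\]
For a $2\times2$ matrix $H$, the number $s=JHK$ is the sum of the entries of $H$.
We find $GHG=sG$ and $d\phi_\xi H\nabla_\xi\cL=(6s,0)$, while the natural gradient
at $p=(3,0)$ is $(6,0)$. The single condition $s=1$ therefore says both that $H$
is a generalised inverse and that it produces the natural gradient, in agreement
with Proposition~\ref{prop:converse}.

\end{document}
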